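# Cost of neglecting control-affine perturbations in convex input constrained problems with a vanishing control weight

Claude

*Autonomous unpublished manuscript*

**Summary**

When terms of size $\varepsilon$ are dropped from an input constrained optimal control problem, the resulting control is known to be suboptimal by at most $K\varepsilon^2$, provided that the Hamiltonian is convex, with modulus $\beta>0$ in the input. The known bounds on $K$ blow up as $\beta\to0$. This article determines what happens in this limit for smooth control-affine models and perturbations. The nominal problem is assumed to be convex and of order $q$, as is a linear system with a quadratically weighted output of relative degree $q$. Differentiating the switching function attaches an order $\theta\le q$ to each perturbation. The quadratic law holds uniformly over all convex input costs if and only if $\theta=q$. Otherwise, in the worst case over these costs, $K$ is of exact order $\beta^{\theta/q-1}$, and the loss at $\beta=0$ is of exact order $|\varepsilon|^\gamma$ with an explicit $\gamma\in(1,2)$. The upper bounds require no information on the arcs of the optimal control. For instance, Fuller's problem with a terminal weight obeys the quadratic law for all such perturbations, whereas its planar version can lose $|\varepsilon|^{4/3}$.

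**KEYWORDS**
chattering, cheap control, input constraints, regular perturbations, singular arcs

## 1 | INTRODUCTION

Optimal control problems (OCPs) are rarely solved on the most detailed model available. Small terms are dropped, the simpler problem is solved, and its solution is applied to the detailed model. The price of this shortcut is the difference $\Delta J$ between the cost so obtained and the true optimal cost.

If the dropped terms are regular perturbations of size $\varepsilon$, classical results give $\Delta J\le K\varepsilon^2$ for unconstrained problems [1,2]. Maamria, Chaplais, Sciarretta and Petit [3] obtained the same law under input constraints, and proposed using $K$ to decide which terms of a model can be neglected. Their hypotheses include the strengthened Legendre–Clebsch condition $\partial_{uu}H_0\ge\beta\,\mathrm{Id}$. Their constant deteriorates as $\beta\to0$: Remark 1 of Reference 3 indicates a growth like $1/\beta$, and its bound (41) contains $1/\beta^2$.

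In practice, $\beta$ is often zero, or a small weight added for numerical convenience. For $\beta=0$, the optimal control may combine bang arcs, singular arcs and chattering [4]. Does the best constant $K$ really blow up in this limit, or can the input bounds take over the role of $\beta$?

The stability theory for $\beta=0$ does not seem to answer this question. The Lipschitz and Hölder estimates of References 5–7 concern bang-bang solutions, and the subregularity property behind them forces this structure [8]. Stability results with singular arcs concern first-order arcs and a prescribed arc sequence [9,10]. Higher orders are quantified in Reference 11, but for the growth of unbounded minimizing sequences rather than for model errors.

This article answers the question for a class of convex control-affine problems of any order. In a linear quadratic problem of order $q$, the input first appears in the $2q$-th derivative of the switching function. A perturbation can make it appear earlier. When the final state is weighted, we show that the quadratic law holds uniformly over convex input costs exactly when, to first order in $\varepsilon$, the input does not appear before the $q$-th derivative. In the other cases, we give matching upper and lower bounds on the worst-case loss, jointly in $\varepsilon$ and $\beta$. An unweighted final state gives rise to further exponents.

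The tools are classical. Differentiation of the switching function and oscillating variations come from the necessary conditions of Kelley and Goh [12,13]. Norms of iterated integrals of the control are used in References 11 and 14, and are combined with interpolation inequalities in the study of controllability [15]. Deducing stability from growth is standard [16]. To our knowledge, the criterion and the exact orders are new.

Section 2 states the results. Section 3 collects the tools, and Section 4 contains the proofs. Section 5 explains how to compute the order of $K$, and Section 6 treats examples. Section 7 draws consequences for model simplification, and Section 8 concludes. Two proofs are deferred to appendices.

## 2 | PROBLEM FORMULATION AND MAIN RESULT

Let $U\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $U^{ad}$ be the set of measurable functions $[0,T]\to U$. For $\varepsilon\in[-1,1]$, the problem is to minimize over $U^{ad}$

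$$
J_\varepsilon(u)=F_\varepsilon(u)+\int_0^TP(t,u)\,dt,\qquad F_\varepsilon(u)=\Psi(x(T))+\int_0^T[L_0(x,u)+\varepsilon L_1(x,u)]\,dt, \tag{1}
$$

where

$$
\dot x=f_0(x,u)+\varepsilon f_1(x,u),\qquad x(0)=X_0\in\mathbb R^n. \tag{2}
$$

**Assumption 1** (Regularity). The functions $f_0,f_1,L_0,L_1,\Psi$ are $C^\infty$, and the first four are affine in $u$. The solutions of (2) exist on $[0,T]$ and stay in a compact set independent of $\varepsilon$ and $u$.

The input cost $P$ carries all the curvature in $u$. For $\beta\in[0,1]$, let $\mathcal P_\beta$ be the set of Borel functions $P:[0,T]\times U\to\mathbb R\cup\{+\infty\}$ that are bounded below, give a finite cost to some control, and are such that $P(t,\cdot)-\frac\beta2|\cdot|^2$ is convex and lower semicontinuous. The set $\mathcal P_0$ contains $P=0$ and the interior penalties of Reference 3.

The Hamiltonian of $F_\varepsilon$ is

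$$
H_\varepsilon=L_0+\varepsilon L_1+p\cdot(f_0+\varepsilon f_1)=a(x,p,\varepsilon)+\sum_{j=1}^mu_jb_j(x,p,\varepsilon).
$$

For any $u\in U^{ad}$, let $w_\varepsilon[u]=(x,p)$ solve (2) and $\dot p=-\partial_xH_\varepsilon$, $p(T)=\nabla\Psi(x(T))$. For $\varepsilon=0$, we write $w[u]=(x[u],p[u])$. The switching function $\sigma_\varepsilon[u]=b(w_\varepsilon[u],\varepsilon)$ is the $L^2$ gradient of $F_\varepsilon$.

Using the Poisson bracket $\{g,g'\}=\partial_xg\cdot\partial_pg'-\partial_pg\cdot\partial_xg'$, define

$$
S_j^0=b_j,\qquad S_j^{k+1}=\{S_j^k,a\},\qquad M_j^{k+1}=\big(\{S_j^k,b_l\}\big)_{1\le l\le m}. \tag{3}
$$

Along $w_\varepsilon[u]$, these functions satisfy

$$
\tfrac{d}{dt}S_j^k=S_j^{k+1}+M_j^{k+1}\cdot u. \tag{4}
$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,T)$, and let $I\eta(t)=\int_0^t\eta$. Given integers $q_1,\dots,q_m\ge1$ and $\mu\in\{0,1\}$, set

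$$
\|\delta\|_*^2=\sum_{j=1}^m\Big(\|I^{q_j}\delta_j\|^2+\mu\sum_{k=1}^{q_j}|I^k\delta_j(T)|^2\Big). \tag{5}
$$

The value $\mu=1$ corresponds to a weighted final state, and $\mu=0$ to an unweighted one.

**Assumption 2** (Convexity). There is $\alpha>0$ such that, for all $u,v\in U^{ad}$,

$$
\alpha\|u-v\|_*^2\le D(u,v)\le\alpha^{-1}\|u-v\|_*^2, \tag{6}
$$

where $D(u,v)\triangleq F_0(u)-F_0(v)-\langle\sigma_0[v],u-v\rangle$.

**Assumption 3** (Nominal order). At $\varepsilon=0$, $M_j^k\equiv0$ for $1\le k<q_j$. If $\mu=0$, then moreover $\Psi=0$ and $S_j^k(x,0,0)\equiv0$ for $0\le k<q_j$.

Proposition 1 below verifies Assumptions 2 and 3 for a class of linear and nonlinear systems, in which $q_j$ is the relative degree of the weighted output with respect to $u_j$.

The nominal problem has a unique solution $u_0^*$ (Proposition 3). The quantity of interest is

$$
\Delta J(\varepsilon)\triangleq J_\varepsilon(u_0^*)-\inf_{U^{ad}}J_\varepsilon .
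$$

**Definition 1** (Order of the perturbation). Let

$$
N_j^k(x,p)=\partial_\varepsilon M_j^k(x,p,0)\quad(k\ge1),\qquad N_j^{k+1/2}(x)=\partial_\varepsilon S_j^k(x,0,0)\quad(k\ge0). \tag{7}
$$

An integer $k$ is *active* for the input $j$ if $N_j^k(w[u](t))\ne0$ for some $u\in U^{ad}$ and some $t$. A half-integer $k+\frac12$ is active if $\mu=0$ and $N_j^{k+1/2}(x[u](T))\neq0$ for some $u\in U^{ad}$. The order $\theta_j$ is the minimum of $q_j$ and the active indices.

Write $\theta_j=r_j+\nu_j/2$, with $r_j$ an integer and $\nu_j\in\{0,1\}$. For $\varepsilon\ne0$, define the time scales and the amplification factor

$$
\tau_j=\max\big\{\beta^{1/(2q_j)},\ |\varepsilon|^{1/(2q_j-r_j)}\big\},\qquad \kappa(\varepsilon,\beta)=\max_j\tau_j^{-2(q_j-\theta_j)}. \tag{8}
$$

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means that a ratio stays between two such constants. Unless stated otherwise, they depend only on $f_0,f_1,L_0,L_1,\Psi,U,T,X_0$.

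**Theorem 1** (Main result). *Let Assumptions 1–3 hold.*

*(i) For all $\beta\in[0,1]$, all $P\in\mathcal P_\beta$ and $0<|\varepsilon|\le1$,*

$$
\Delta J(\varepsilon)\le C\,\kappa(\varepsilon,\beta)\,\varepsilon^2. \tag{9}
$$

*(ii) Suppose that $\theta_j<q_j$ for some $j$. For each sufficiently small $\varepsilon\neq0$ and $\beta\ge0$, there is an input cost*

$$
P(t,u)=\pi(t)\cdot u+\tfrac\beta2|u|^2, \tag{10}
$$

*with $\|\pi\|_\infty\le C$, for which $\Delta J(\varepsilon)\ge c\,\kappa(\varepsilon,\beta)\,\varepsilon^2$.*

Letting $\varepsilon\to0$, or setting $\beta=0$, in (8) gives the answer to our question.

**Corollary 1.** *Under Assumptions 1–3, a single constant $K$ gives $\Delta J\le K\varepsilon^2$ for all $P\in\mathcal P_0$ if and only if $\theta_j=q_j$ for every $j$. Otherwise, the best constant over $\mathcal P_\beta$ satisfies*

$$
K(\beta)\asymp\max_j\beta^{\theta_j/q_j-1}\qquad(\beta\to0),
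$$

*and*

$$
\sup_{P\in\mathcal P_0}\Delta J(\varepsilon)\asymp|\varepsilon|^\gamma\quad(\varepsilon\to0),\qquad \gamma=\min_j\frac{2q_j+\nu_j}{2q_j-r_j}\in(1,2). \tag{11}
$$

In Theorem 1(ii), $\pi$ may depend on $\varepsilon$ and $\beta$. The same orders also occur in fixed problems that have a suitable singular arc.

**Definition 2.** A control $\bar u\in U^{ad}$ *detects* $\theta_j<q_j$ if it stays at a distance at least $\rho>0$ from $\partial U$ on an open interval $\mathcal I\subset(0,T)$, and either

- $\theta_j$ is an integer and $N_j^{\theta_j}(w[\bar u](t))\ne0$ for some $t\in\mathcal I$, or
- $\theta_j$ is a half-integer, $\mathcal I$ ends at $T$, and $N_j^{\theta_j}(x[\bar u](T))\neq0$.

**Theorem 2** (Fixed problem). *Let Assumptions 1–3 hold with $q_1=\dots=q_m=q$ and $\theta\triangleq\min_j\theta_j<q$. Fix $\pi\in L^\infty$ and take $P$ as in (10). Suppose that the nominal optimal control for $\beta=0$ detects some $\theta_j=\theta$. Then, with constants that also depend on $\pi$:*

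*(i) for $\beta=0$, $\ \Delta J(\varepsilon)+\Delta J(-\varepsilon)\asymp|\varepsilon|^\gamma$ as $\varepsilon\to0$;*

*(ii) if $\theta$ is an integer, $\ \sup_{0<|\varepsilon|\le1}\Delta J(\varepsilon)/\varepsilon^2\asymp\beta^{\theta/q-1}$ as $\beta\to0$.*

*Remark 1.* The proof of (9) only uses that no index below $\theta_j$ is active. So (9) remains true if $\theta_j$ is replaced by a smaller positive integer or, when $\mu=0$, a smaller positive half-integer.

*Remark 2.* Reference 3 also allows perturbations that are not affine in $u$. For those, the rate $1/\beta$ cannot be improved. Take $\dot x=u$, $|u|\le1$, $X_0=0$, $\Psi=0$, $L_0=x^2/2$, $P=\beta u^2/2$ and $L_1=-u^2$. For $\varepsilon=\beta$, fast switching between $\pm1$ shows that $\Delta J=T\varepsilon^2/(2\beta)$.

## 3 | PRELIMINARY RESULTS

We begin with a class of problems satisfying the assumptions. The columns of $B$ are denoted by $B_j$.

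**Proposition 1** (Systems with an output nonlinearity). *Let Assumption 1 hold with $f_0=Ax+Bu+\Phi(Ex)$ and $L_0=\ell(Ex)$. Suppose that*

- *$EA^kB_j=0$ for $k<q_j-1$, and the $m$ vectors $EA^{q_j-1}B_j$ are linearly independent;*
- *the function $y\mapsto\ell(y)+p[u](t)\cdot\Phi(y)$ is strongly convex, uniformly in $u$ and $t$.*

*Then Assumptions 2 and 3 hold with $\mu=0$ if $\Psi=0$, and with $\mu=1$ if $\Psi$ is strongly convex.*

*Proof.* See Appendix A. ∎

The second hypothesis is a convexity condition on the Hamiltonian, as in Reference 3, with strictness in the output instead of the input. It holds for linear systems whenever $\ell$ is strongly convex.

Next, let $G(u)=\partial_\varepsilon F_\varepsilon(u)|_{\varepsilon=0}$ and $\varphi[u]=\partial_\varepsilon\sigma_\varepsilon[u]|_{\varepsilon=0}$.

**Proposition 2** (First-order expansion). *The function $w_\varepsilon[u]$ and its first two derivatives in $\varepsilon$ are bounded uniformly in $(t,\varepsilon,u)$. For all $u,v\in U^{ad}$,*

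$$
|F_\varepsilon(u)-F_0(u)-\varepsilon G(u)|\le C\varepsilon^2, \tag{12}
$$

$$
G(u)-G(v)=\int_0^1\langle\varphi[v+s(u-v)],u-v\rangle\,ds, \tag{13}
$$

$$
\|w[u]-w[v]\|_\infty\le C\|I(u-v)\|_\infty. \tag{14}
$$

*Proof.* See Appendix B. ∎

**Proposition 3** (Growth). *For $P\in\mathcal P_\beta$, $J_0$ has a unique minimizer $u_0^*$, and for all $u\in U^{ad}$,*

$$
J_0(u)-J_0(u_0^*)\ge\alpha\|u-u_0^*\|_*^2+\tfrac\beta2\|u-u_0^*\|^2. \tag{15}
$$

*Proof.* The functional $J_0$ is convex by (6). It is lower semicontinuous in $L^2$ by (14) and Fatou's lemma. It therefore has a minimizer $u_0^*$ on the weakly compact set $U^{ad}$.

Write $\Pi(u)=\int_0^TP(t,u)\,dt$. Let $u$ have finite cost and set $\delta=u-u_0^*$. For $0<s<1$, optimality and convexity give

$$
0\le F_0(u_0^*+s\delta)-F_0(u_0^*)+s[\Pi(u)-\Pi(u_0^*)]-\tfrac\beta2s(1-s)\|\delta\|^2.
$$

Dividing by $s$ and letting $s\to0$ yields $\langle\sigma_0[u_0^*],\delta\rangle+\Pi(u)-\Pi(u_0^*)\ge\frac\beta2\|\delta\|^2$. Adding $D(u,u_0^*)\ge\alpha\|\delta\|_*^2$ gives (15), and hence uniqueness. ∎

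The following identity links the orders $\theta_j$ to the cost. It holds at every admissible control, which is why the arc structure of $u_0^*$ plays no role.

**Proposition 4** (Integration by parts). *Let $1\le d\le q_j$ and $u\in U^{ad}$. There are numbers $\psi_k$ and a function $R$, all bounded by $C$, such that for every scalar $\eta\in L^\infty$,*

$$
\langle\varphi_j[u],\eta\rangle=\sum_{k=0}^{d-1}(-1)^k\psi_k\,I^{k+1}\eta(T)+\sum_{k=1}^{d-1}(-1)^k\langle N_j^k(w[u])\cdot u,\,I^k\eta\rangle+\langle R,I^d\eta\rangle. \tag{16}
$$

*If $\mu=0$, then $\psi_k=N_j^{k+1/2}(x[u](T))$.*

*Proof.* Evaluate $S_j^k$ and $M_j^k$ at $(w_\varepsilon[u](t),\varepsilon)$. By (4), $d$ integrations by parts give

$$
\langle S_j^0,\eta\rangle=\sum_{k=0}^{d-1}(-1)^kS_j^k\big|_{t=T}\,I^{k+1}\eta(T)+\sum_{k=1}^{d-1}(-1)^k\langle M_j^k\cdot u,I^k\eta\rangle+(-1)^d\langle S_j^d+M_j^d\cdot u,I^d\eta\rangle.
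$$

Take the total derivative in $\varepsilon$ at $0$. All the resulting coefficients are bounded, by Proposition 2.

For $k<d$, $M_j^k$ vanishes identically at $\varepsilon=0$. The variation of $w_\varepsilon$ thus contributes nothing, and the total derivative is $N_j^k(w[u])$. If $\mu=0$, then $p(T)=0$ for every $\varepsilon$ and $S_j^k(\cdot,0,0)\equiv0$, so the same argument identifies $\psi_k$. ∎

**Lemma 1** (Interpolation). *For $1\le d\le q$, $0<\tau\le1$ and $\eta\in L^2(0,T)$,*

$$
\|I^d\eta\|\le C\tau^d\big(\tau^{-q}\|I^q\eta\|+\|\eta\|\big), \tag{17}
$$

$$
|I^d\eta(T)|\le C\tau^{d-1/2}\big(\tau^{-q}\|I^q\eta\|+\|\eta\|_{L^2(T-\tau T,T)}\big). \tag{18}
$$

*Proof.* On $H^q(0,1)$, the standard Sobolev inequality gives $\|y^{(q-d)}\|_\infty\le C(\|y\|_{L^2}+\|y^{(q)}\|_{L^2})$. Rescale it to an interval $\mathcal J\subset[0,T]$ of length $\tau T$, and take $y=I^q\eta$:

$$
\max_{\mathcal J}|I^d\eta|\le C\tau^{d-1/2}\big(\tau^{-q}\|I^q\eta\|_{L^2(\mathcal J)}+\|\eta\|_{L^2(\mathcal J)}\big).
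$$

This contains (18). For (17), square, multiply by $\tau T$, and sum over a cover of $[0,T]$ by such intervals in which almost every point is covered at most twice. ∎

## 4 | PROOF OF THE MAIN RESULT

Whenever an input $j$ is fixed, we drop its index from $q_j,\theta_j,r_j,\nu_j,\tau_j$.

### 4.1 | Upper bound on $\Delta J$

*Proof of Theorem 1(i).* Let $u$ have finite cost and set $\delta=u-u_0^*$. By (12), (13) and (15),

$$
J_\varepsilon(u_0^*)-J_\varepsilon(u)\le|\varepsilon|\sum_j\sup_{v\in U^{ad}}|\langle\varphi_j[v],\delta_j\rangle|-\alpha\|\delta\|_*^2-\tfrac\beta2\|\delta\|^2+C\varepsilon^2. \tag{19}
$$

Fix $j$, put $\eta=\delta_j$, and apply (16) with $d=\lceil\theta\rceil$. The second sum vanishes, because its indices are below $\theta$. If $\mu=0$, so does the first sum, except for the term $k=d-1$ when $\theta$ is a half-integer. Lemma 1 then gives

$$
|\langle\varphi_j[v],\eta\rangle|\le C\tau^{\theta-q}\|I^q\eta\|+C\mu\sum_{k=1}^q|I^k\eta(T)|+C\tau^\theta Z, \tag{20}
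$$

where $Z=\|\eta\|$ if $\nu=0$, and $Z=\tau^{1/2}\|\eta\|+\|\eta\|_{L^2(T-\tau T,T)}$ if $\nu=1$. In both cases,

$$
Z\le2\|\eta\|\qquad\text{and}\qquad Z\le C\tau^{\nu/2}.
$$

The second inequality comes from the input constraint, since $|\eta|\le\operatorname{diam}U$.

Multiply (20) by $|\varepsilon|$. By Young's inequality and $\tau^{2\theta-2q}\ge1$, the first two terms contribute at most

$$
\alpha\Big(\|I^q\eta\|^2+\mu\sum_{k=1}^q|I^k\eta(T)|^2\Big)+C\varepsilon^2\tau^{2\theta-2q}.
$$

For the last term, (8) leaves two cases.

1. If $\tau^{2q}=\beta$, then $C|\varepsilon|\tau^\theta Z\le\frac\beta2\|\eta\|^2+C\varepsilon^2\tau^{2\theta-2q}$.
2. If $\tau^{2q-r}=|\varepsilon|$, then $C|\varepsilon|\tau^\theta Z\le C|\varepsilon|\tau^{2\theta-r}=C\varepsilon^2\tau^{2\theta-2q}$.

Sum over $j$ and insert the result in (19). The terms containing $\delta$ cancel, leaving $C\kappa\varepsilon^2$. Taking the supremum over $u$ proves (9). ∎

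### 4.2 | Test variations

**Proposition 5.** *Let $\bar u$ detect $\theta_j<q_j$ on $\mathcal I$. For every small $h>0$, there are functions $v$ and $\delta$ such that $v-\bar u$ and $\delta$ vanish outside $\mathcal I$, $v+s\delta\in U^{ad}$ for $|s|\le1$, and*

$$
\|\delta\|^2\le Ch^\nu,\qquad\|\delta\|_*^2\le Ch^{2q+\nu},\qquad\langle\varphi[v+s\delta],\delta\rangle\ge ch^{r+\nu}\quad(|s|\le1). \tag{21}
$$

*If all the $q_l$ are equal, then also $\|v-\bar u\|_*^2\le Ch^{2q+\nu}$. The constants depend on $\bar u$ but not on $h$.*

*Proof.* It suffices to bound $|\langle\varphi[v+s\delta],\delta\rangle|$ from below. Its sign is then constant in $s$ by continuity, and we can replace $\delta$ by $-\delta$. We use (16) with $d=r+1\le q$, and write $e_l$ for the coordinate vectors of $\mathbb R^m$.

*Case $\nu=1$.* Here $\mu=0$. Take $v=\bar u$, and $\delta=\rho e_j$ on $(T-h,T)$, with $\delta=0$ elsewhere. The norm bounds are immediate.

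In (16), only the terminal term $k=r$ and the remainder survive. The remainder is $O(h^{r+2})$, and by (14) the final state differs from $x[\bar u](T)$ by $O(h)$. Hence

$$
\langle\varphi[v+s\delta],\delta\rangle=\frac{(-1)^r\rho\,h^{r+1}}{(r+1)!}N_j^\theta(x[\bar u](T))+O(h^{r+2}),
$$

and the leading coefficient is nonzero.

*Case $\nu=0$.* The function $\bar N(t)=N_j^r(w[\bar u](t))$ is Lipschitz and does not vanish identically on $\mathcal I$. Choose a component $l$ and $\chi\in C_c^\infty(\mathcal I)$ with $\int\chi^2\bar N_l\,dt\neq0$. With $\bar q=\max_iq_i$, define

$$
\omega_\phi=\frac{d^{\bar q}}{dt^{\bar q}}\Big[h^{\bar q}\chi(t)\cos\Big(\frac th+\phi-\frac{\bar q\pi}2\Big)\Big].
$$

For $0\le k\le\bar q$, the function $I^k\omega_\phi$ has compact support in $\mathcal I$, and Leibniz's rule gives

$$
I^k\omega_\phi=h^k\chi(t)\cos\Big(\frac th+\phi-\frac{k\pi}2\Big)+O(h^{k+1}). \tag{22}
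$$

Set

$$
v=\bar u\pm\rho_1\omega_0\,e_l,\qquad\delta=\rho_2\,\omega_{r\pi/2}\,e_j,\qquad0<\rho_2\le\rho_1.
$$

Fix $\rho_1$ so small that $v+s\delta$ is admissible for all $h\le1$ and $|s|\le1$. The norm bounds follow from (22).

In (16), the terminal terms vanish, as do the terms with $k<r$, and the remainder is $O(h^{r+1})$. By (14) and (22), $N_j^r(w[v+s\delta])=\bar N+O(h)$. Therefore

$$
(-1)^r\langle\varphi[v+s\delta],\delta\rangle=\langle\bar N\cdot(v+s\delta),I^r\delta_j\rangle+O(h^{r+1}).
$$

Now $I^r\delta_j=\rho_2h^r\chi\cos(t/h)+O(h^{r+1})$ and $\omega_0=\chi\cos(t/h)+O(h)$. Moreover, $\int\chi^2\bar N_l\cos(2t/h)\,dt=O(h)$ by integration by parts. The right-hand side thus equals

$$
\langle\bar N\cdot\bar u,I^r\delta_j\rangle\pm\tfrac12\rho_1\rho_2h^r\int\chi^2\bar N_l\,dt+O(\rho_2^2h^r)+O(h^{r+1}),
$$

where the implied constants do not depend on $\rho_2$.

For each $h$, choose the sign in $v$ so that the first two terms do not have opposite signs. Fix $\rho_2$ so small that the third term is at most half the second in modulus. The modulus of the sum is then at least $ch^r$ for small $h$. ∎

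### 4.3 | Lower bound on $\Delta J$

*Proof of Theorem 1(ii).* Fix $j$ with $\theta_j<q_j$. By Definition 1, $N_j^{\theta_j}$ is nonzero at some point of the trajectory of some control, at the final time if $\nu=1$. Move this control slightly toward an interior point of $U$ by a convex combination. By (14) and continuity in time, the resulting control detects $\theta_j$ on $(0,T)$.

Apply Proposition 5 with $h=\tau$, and take $P$ as in (10) with $\pi(t)=-\sigma_0[v](t)-\beta v(t)$. Then

$$
J_0(u)-J_0(v)=D(u,v)+\tfrac\beta2\|u-v\|^2,
$$

so $u_0^*=v$. Let $|s|\le1$ with $s\varepsilon<0$. From (6), (12), (13), (21) and $\beta\le\tau^{2q}$,

$$
\Delta J(\varepsilon)\ge J_\varepsilon(v)-J_\varepsilon(v+s\delta)\ge c|\varepsilon s|\tau^{r+\nu}-Cs^2\tau^{2q+\nu}-C\varepsilon^2.
$$

Choose $s=-\lambda\varepsilon\tau^{r-2q}$ with $\lambda=\min\{1,c/(2C)\}$. By (8), $|s|\le1$. We obtain

$$
\Delta J(\varepsilon)\ge\big(\tfrac12c\lambda\,\tau^{-2(q-\theta)}-C\big)\varepsilon^2.
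$$

Since $\theta<q$, the first term dominates when $\varepsilon$ and $\beta$ are small. Finally, the maximum defining $\kappa$ is attained at one of the finitely many $j$ with $\theta_j<q_j$, because the other inputs contribute $1$. ∎

### 4.4 | The fixed problem

*Proof of Theorem 2.* The upper bounds follow from (9) and Remark 1.

Let $\bar u$ be the nominal optimal control for $\beta=0$, and take $v,\delta$ from Proposition 5. Since $\bar u$ is optimal and interior on $\mathcal I$, we have $\sigma_0[\bar u](t)+\pi(t)=0$ almost everywhere on $\mathcal I$. For $\beta=0$ and $u\in\{v,v+\delta\}$, it follows that

$$
J_0(u)-J_0(\bar u)=D(u,\bar u)\le Ch^{2q+\nu}.
$$

For general $\beta$, the added term lies between $0$ and $C\beta$, so $J_0(u)-J_0(u_0^*)\le Ch^{2q+\nu}+C\beta$.

Let $\varepsilon>0$. Use $v$ as a competitor for $J_\varepsilon$, and $v+\delta$ as a competitor for $J_{-\varepsilon}$. In the sum, the terms $\pm\varepsilon G(u_0^*)$ cancel, and (12), (13), (21) give

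$$
\Delta J(\varepsilon)+\Delta J(-\varepsilon)\ge c\varepsilon h^{r+\nu}-Ch^{2q+\nu}-C\beta-C\varepsilon^2. \tag{23}
$$

Fix $\lambda$ with $c\lambda\ge2C+2$, and link $\varepsilon$ to $h$ by $\varepsilon=\lambda h^{2q-r}$. Then $\varepsilon^2=\lambda^2h^{2q+\nu}h^{2(q-\theta)}$. For small $h$ and $\beta\le h^{2q+\nu}$, the right-hand side of (23) is therefore at least

$$
h^{2q+\nu}=(\varepsilon/\lambda)^\gamma=\lambda^{-2}h^{-2(q-\theta)}\varepsilon^2.
$$

Taking $\beta=0$ proves (i). If $\nu=0$, taking $h=\beta^{1/(2q)}$ proves (ii). ∎

## 5 | ESTIMATION OF THE ORDER OF $K$

### 5.1 | Procedure

The orders can be found without solving any OCP.

1. Determine $q_j$ and $\mu$, for instance from Proposition 1.
2. Compute the brackets (3) for $k<q_j$, to first order in $\varepsilon$.
3. Record the first $k$ at which the input appears along some admissible trajectory. If $\mu=0$, also record $k+\frac12$ for the first $k$ at which $\partial_\varepsilon S_j^k(x,0,0)$ is nonzero at a reachable final state.
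4. Take for $\theta_j$ the minimum of these numbers and $q_j$, and apply Corollary 1.

If one only tests whether the functions (7) vanish identically, Remark 1 still gives a valid upper bound.

### 5.2 | Bounds valid for every perturbation

Suppose that all the $q_j$ equal $q$. We always have $\theta_j\ge\frac12$, and $\theta_j\ge1$ if $\mu=1$. With a single input, $M_1^1=\{b_1,b_1\}=0$, so the index $1$ is never active. Theorem 1 then gives the following bounds for all perturbations satisfying Assumption 1.

| Setting | $\theta\ge$ | $\Delta J$, uniformly in $\beta$ | $K(\beta)$ |
|---|---|---|---|
| $\mu=0$ | $1/2$ | $O(\lvert\varepsilon\rvert^{1+1/(2q)})$ | $O(\beta^{-1+1/(2q)})$ |
| $\mu=1$ | $1$ | $O(\lvert\varepsilon\rvert^{2q/(2q-1)})$ | $O(\beta^{-1+1/q})$ |
| $\mu=1$, $m=1$, $q\ge2$ | $2$ | $O(\lvert\varepsilon\rvert^{q/(q-1)})$ | $O(\beta^{-1+2/q})$ |

For the integrator chains $y_j^{(q)}=u_j$ with $L_0=|y|^2/2$, these three values of $\theta$ are attained by $L_1=u_1$, $L_1=y_1^{(q-1)}u_2$ and $L_1=(y_1^{(q-1)})^2$, respectively.

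## 6 | ILLUSTRATIVE EXAMPLES

### 6.1 | Fuller's problem

Let $\ddot y=u$, $|u|\le1$, $L_0=y^2/2$ and $\Psi=(y^2+\dot y^2)/2$. For $P=0$, a nonzero initial state and a long enough horizon, the optimal control switches infinitely often before entering a singular arc [4]. Here $m=1$, $q=2$ and $\mu=1$, so $\theta=2$ for every perturbation satisfying Assumption 1. The quadratic law holds, with $K$ independent of $\beta$ and $P$.

For $f_1=0$ and $L_1=\dot y^2/2$, the constant can be made explicit. Let $\eta=y-y_0^*$. The proof of Proposition 3 gives $J_0(u)-J_0(u_0^*)\ge\frac12\|\eta\|^2+\frac12\eta(T)^2$, while

$$
G(u)-G(u_0^*)=\tfrac12(\dot y+\dot y_0^*)(T)\,\eta(T)-\tfrac12\langle u+u_0^*,\eta\rangle.
$$

Since $|u+u_0^*|\le2$, Young's inequality yields

$$
\Delta J\le\tfrac12\big[T+(|\dot y(0)|+T)^2\big]\varepsilon^2.
$$

The input bound is essential. Without it, and with $P=0$, the cost $J_\varepsilon$ is unbounded below for every $\varepsilon<0$.

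### 6.2 | Neglected derivatives of the output

Let $x=(y,\dots,y^{(q-1)})$, $y^{(q)}=u$, $|u|\le1$ and $L_0=y^2/2$. Take $f_1=0$ and $L_1=(y^{(k)})^2/2$, with $1\le k\le q-1$. The parameter $\varepsilon$ first appears in

$$
S^{q-k}=(-1)^{q-k}(p_k+\varepsilon y^{(k)}),
$$

and the input appears $q-k$ differentiations later, with coefficient $\pm\varepsilon$.

If $\Psi=|x|^2/2$, then $\theta=\min\{2(q-k),q\}$. The uniform quadratic law thus holds exactly when $k\le q/2$. For $k>q/2$, we get $\gamma=q/k$ and $K(\beta)\asymp\beta^{1-2k/q}$. By Theorem 2, these orders already occur in the fixed problem with $X_0=0$ and $P=\beta u^2/2$. For the triple integrator with a neglected acceleration cost, they are $|\varepsilon|^{3/2}$ and $\beta^{-1/3}$.

If $\Psi=0$, then $\theta=q-k+\frac12$ and $\gamma=(2q+1)/(q+k)$. For the perturbation of Section 6.1, removing the terminal weight lowers the worst-case exponent from $2$ to $5/3$.

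### 6.3 | Parametric errors in a linear model

In Proposition 1, take $\Phi=0$, $\ell(y)=|y|^2/2$, $\mu=1$ and all $q_j=q$. Let $L_1=0$ and $f_1=A_1x+B_1u$, and set $\Gamma_l=E(A+\varepsilon A_1)^l(B+\varepsilon B_1)$. Induction in (3) shows that the matrix with rows $M_j^k$ is

$$
\sum_{l=0}^{k-2}(-1)^{l+1}\Gamma_l^T\Gamma_{k-2-l}.
$$

For $k<q$, each factor is $O(\varepsilon)$, so $N_j^k=0$ and $\theta_j=q$. Such errors never break the quadratic law, even when they lower the relative degree.

### 6.4 | The planar Fuller problem

Let $\ddot y=u\in\mathbb C$, $|u|\le1$, $y(0)=\dot y(0)=0$, and

$$
J_\varepsilon(u)=|y(T)|^2+|\dot y(T)|^2+\int_0^T\big[|y|^2-\varepsilon\operatorname{Im}(\overline{\dot y}\,u)\big]dt.
$$

Here $q_1=q_2=2$ and $\{b_1,b_2\}=2\varepsilon$, so $\theta=1$ and $\gamma=4/3$. We have $u_0^*=0$ and $\Delta J=-\inf J_\varepsilon$, and the leading constant can be computed.

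Write $\varepsilon=4h^3\in(0,1]$. Expanding the squares verifies that

$$
|y|^2-4h^3\operatorname{Im}(\overline{\dot y}\,u)+3h^4|u|^2=|y+h^2u|^2+2h^2|\dot y+\mathrm ihu|^2-2h^2\tfrac{d}{dt}\operatorname{Re}(\bar y\dot y).
$$

After integration, the terminal weight absorbs the boundary term, so $J_\varepsilon\ge-3Th^4$.

Conversely, take $y=h^2\chi(t)e^{\mathrm it/h}$, with $\chi\in C_c^\infty(0,T)$ real and $\max|\chi|<1$. The corresponding control is admissible for small $h$, and its cost is $-3h^4\|\chi\|^2+O(h^5)$. As $\|\chi\|^2$ can be arbitrarily close to $T$,

$$
\Delta J(\varepsilon)\sim3T(\varepsilon/4)^{4/3}\qquad(\varepsilon\to0^+).
$$

## 7 | CONSEQUENCES FOR MODEL SIMPLIFICATION

Reference 3 converts an acceptable loss $\Delta_{\max}$ into an acceptable model error of order $\Delta_{\max}^{1/2}$. In the setting of Theorem 2(i), an error of unknown sign must instead be of the smaller order $\Delta_{\max}^{1/\gamma}$.

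No other open-loop control avoids this. Replacing $u_0^*$ by any $u\in U^{ad}$ can only increase the nominal cost, so (23) remains valid. For small $\varepsilon$, this gives

$$
\max_\pm\big[J_{\pm\varepsilon}(u)-\inf J_{\pm\varepsilon}\big]\ge c|\varepsilon|^\gamma\qquad\text{for all }u\in U^{ad}.
$$

In particular, computing the control with an auxiliary weight or an interior penalty cannot restore the exponent $2$.

A local sensitivity computation may also miss the effect. In Section 6.2, take $X_0=0$, $\Psi=|x|^2/2$, $k>q/2$ and $P=\beta u^2/2$. For each $\beta>0$, $J_\varepsilon$ is a nonnegative quadratic form when $|\varepsilon|$ is small enough, so $\Delta J$ vanishes near $\varepsilon=0$. Yet the best constant on $[-1,1]$ grows like $\beta^{1-2k/q}$.

## 8 | CONCLUSIONS

Under Assumptions 1–3, input bounds can replace the strengthened Legendre–Clebsch condition in the law $\Delta J\le K\varepsilon^2$, uniformly over convex input costs, exactly when $\theta_j=q_j$ for every input. Otherwise, the orders $\theta_j$ determine the worst-case loss up to constant factors, for all small $\varepsilon$ and $\beta$.

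These factors have been made explicit only in examples. An individual problem whose optimal control does not detect $\theta_j$ may lose less than the worst case. Its exact exponent is not determined here, and problems with state constraints are not covered.

## APPENDIX A. PROOF OF PROPOSITION 1

At $\varepsilon=0$, we have $b_j=p\cdot B_j$ and $\{p,a\}=-A^Tp-E^T(\nabla\ell+\Phi'^Tp)$. Since $EA^kB_j=0$ for $k<q_j-1$, induction gives $S_j^k=(-1)^kp\cdot A^kB_j$ for $k<q_j$. These functions vanish at $p=0$ and have zero bracket with every $b_l$. This proves Assumption 3.

Let $\delta=u-v$, $x=x[v]$, $p=p[v]$, $\xi=x[u]-x$ and $g_t(y)=\ell(y)+p(t)\cdot\Phi(y)$. Integrating $\frac d{dt}(p\cdot\xi)$ gives

$$
\begin{aligned}
D(u,v)={}&\int_0^T\big[g_t(Ex+E\xi)-g_t(Ex)-\nabla g_t(Ex)\cdot E\xi\big]dt\\
&+\big[\Psi(x+\xi)-\Psi(x)-\nabla\Psi(x)\cdot\xi\big]_{t=T}.
\end{aligned}
$$

By strong convexity, and because the Hessians are bounded on compact sets,

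$$
D(u,v)\asymp\|E\xi\|^2+\mu|\xi(T)|^2. \tag{A1}
$$

Set $z=(I^{q_j}\delta_j)_j$. In the variation of constants formula, integrate the term in $\delta_j$ by parts $q_j$ times. As $\Phi$ is locally Lipschitz,

$$
\xi(t)=\sum_j\sum_{k=1}^{q_j}A^{k-1}B_j\,I^k\delta_j(t)+e(t),\qquad|e(t)|\le C\int_0^t(|z|+|E\xi|)\,ds. \tag{A2}
$$

Hence $E\xi=\sum_jz_jEA^{q_j-1}B_j+Ee$. The vectors in this sum are independent, so each of $|z|$ and $|E\xi|$ is bounded by a constant times the other plus $C\int_0^t(|z|+|E\xi|)\,ds$. Gronwall's lemma gives $\|E\xi\|\asymp\|z\|$, and then $|e(T)|\le C\|z\|$.

The vectors $A^{k-1}B_j$, $1\le k\le q_j$, are also independent. Indeed, applying $E,EA,EA^2,\dots$ in turn to a vanishing linear combination removes the coefficients with $k=q_j$, then those with $k=q_j-1$, and so on. Evaluating (A2) at $T$ now shows that $\|E\xi\|^2+\mu|\xi(T)|^2\asymp\|\delta\|_*^2$. Together with (A1), this is (6). ∎

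## APPENDIX B. PROOF OF PROPOSITION 2

The states and controls are uniformly bounded. The costate, and then the successive derivatives of $x$ and $p$ in $\varepsilon$, solve linear equations with bounded coefficients and bounded data. Gronwall's lemma bounds them uniformly, and Taylor's formula gives (12).

Along the segment $u_s=v+s(u-v)$, the functions $w_\varepsilon[u_s]$ and $F_\varepsilon(u_s)$ are smooth in $(\varepsilon,s)$. The adjoint formula reads $\partial_sF_\varepsilon(u_s)=\langle\sigma_\varepsilon[u_s],u-v\rangle$. Differentiating it in $\varepsilon$ and integrating in $s$ gives (13).

Finally, the nominal state and costate equations have the form $\dot w=Y_0(w)+Y_1(w)u$. Subtract the equations for $u$ and $v$. The only term not bounded by $C|w[u]-w[v]|$ is $Y_1(w[v])(u-v)$. Since $Y_1(w[v])$ is uniformly Lipschitz in time, an integration by parts bounds the integral of this term over any interval by $C\|I(u-v)\|_\infty$. Apply Gronwall's lemma forward to $x$, whose equation does not involve $p$, and then backward to $p$. This gives (14). ∎
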